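\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Sharper Streaming Low-tubal-rank Tensor Approximation via Pooled and Randomized Frequent Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor Frequent Directions computes a tubal-rank-$k$ approximation of a streaming tensor from a sketch of size $\ell$. Its published approximation ratio is $\ell/(\ell-ck)$, where $c\ge1$ depends on the data and can be as large as the number $\rho$ of frontal slices. Applying the matrix theory slice by slice gives $\ell/(\ell-k)$. This paper goes below the latter ratio in two ways, with the same sketch storage. First, a randomized one-pass algorithm has expected ratio $O(\sqrt{\ln(e\ell/(\ell-k))})$ on every input. For $\ell=k+1$ this is $O(\sqrt{\log k})$ in place of order $k$, an improvement already for matrices. Second, a deterministic algorithm has ratio $1+\gamma k/(\ell-k)$, where $\gamma\in[1/\rho,1]$ is small when the residual energy is uneven across Fourier slices. A companion rule removes $c$ from the covariance error bound. For deterministic sketches driven by inner products, we prove that the first guarantee is unattainable with $\ell$ rows per slice, and that for $\ell\ge2k$ the excess error in the second is optimal up to a constant for every residual energy profile.
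\end{abstract}

\section{Introduction}

\IEEEPARstart{V}{ideos}, hyperspectral images and sensor recordings are naturally stored as tensors, and they are often close to tensors of low tubal rank. The best approximation of that kind is the truncated tensor SVD (t-SVD) \cite{km,msl}. When the data arrive one horizontal slice at a time and cannot be kept, the t-SVD has to be computed from a small sketch.

For this task Yi, Wang, Wang and Wang \cite{yi} introduced t-FD, a tensor version of Frequent Directions (FD) \cite{liberty}. Let $\cA\in\mathbb R^{n_1\times\cdots\times n_p}$, let $\rho=n_3\cdots n_p$, and let $\cA_k$ be the best tubal-rank-$k$ approximation. Their sketch $\cB$ has $\ell$ horizontal slices. With $\cV_k$ denoting its $k$ leading right singular slices, they proved for $k<\ell/c$ that
\begin{align}
\|\cA^T*\cA-\cB^T*\cB\|&\le\frac{\|\cA-\cA_k\|_F^2}{\ell/c-k},\label{old1}\\
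\|\cA-\cA*\cV_k*\cV_k^T\|_F^2&\le\frac{\ell}{\ell-ck}\|\cA-\cA_k\|_F^2.\label{old2}
\end{align}
The number $c\in[1,\rho]$ measures how unevenly the Fourier slices are shrunk during the run.

Since t-FD runs matrix FD on each Fourier slice, summing the matrix bound of \cite{gp} over the slices already gives (\ref{old2}) with $c=1$. The ratio to beat is therefore $\ell/(\ell-k)$. It has two weaknesses. It is large when memory allows only a few rows beyond the target rank, and it gains nothing when most of the residual sits in a few Fourier slices. Our contributions are the following.

\begin{itemize}
\item We give a randomized sketch with $\ell$ horizontal slices and expected ratio $O(\sqrt{\ln(e\ell/(\ell-k))})$. The bound holds for every tensor and every arrival order fixed in advance. It does not depend on the dimensions, the stream length or the conditioning. A simpler variant has ratio $1+2\sqrt{\ell/(\ell-k)}$.
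\item We give a deterministic sketch in which the Fourier slices share one pool of rows. Its ratio is $1+\gamma k/(\ell-k)$ with $1/\rho\le\gamma\le1$. A second shrinking rule for the same pool gives (\ref{old1}) with $c=1$.
\item We prove lower bounds for a class of deterministic sketches that contains FD and incremental SVD. Within this class the first result is impossible with $\ell$ rows per slice, and the dependence on $\gamma$ in the second is optimal.
\end{itemize}

\section{Related work}

\subsection{Streaming low-rank tensor approximation}

One-pass Tucker approximation by random sketches is studied in \cite{sun}, and FD-based Tucker algorithms are given in \cite{che}. For the t-product, randomized range finding and two-sided sketching appear in \cite{zhang,qi}. Kilmer et al. \cite{khan} compress a stored tensor by keeping different ranks in different transformed slices. Our pooled sketch brings that idea to streams, where the ranks must be chosen before the spectra are known. The closest work is \cite{yi}, whose model and error measures we adopt.

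\subsection{Frequent Directions}

FD is due to Liberty \cite{liberty}, and the ratio $\ell/(\ell-k)$ is due to Ghashami and Phillips \cite{gp}; see also \cite{glpw}. If FD may retain $\ell$ nonzero rows between arrivals, the ratio reads $(\ell+1)/(\ell+1-k)$. Woodruff \cite{woodruff} showed that ratio $1+\varepsilon$ requires $\Omega(n_2k/\varepsilon)$ bits for matrices with $n_2$ columns. This leaves open what happens when $\ell$ is close to $k$. Later variants improve the covariance constant \cite{luo} or the speed \cite{huang,krylov}. The standard ratios for Gaussian range finding \cite{hmt} and for row subset selection \cite{gs} are also of order $\ell/(\ell-k)$. We know of no earlier one-pass $\ell$-row sketch with a worst-case ratio of smaller order.

We borrow two further ideas. One is unbiased rounding. The rule called $\mathrm{Level}$ below is VarOpt sampling \cite{varopt} applied to eigenvalues. As a single compression step it is the minimum-variance unbiased approximation of \cite{barnes}; see also \cite{benzing}. Huang \cite{huang} earlier combined FD with sampling of singular directions. The other idea comes from paging, where the deterministic ratio has the same form as that of FD \cite{st} and random marking makes it logarithmic \cite{fiat,young}. Our phases and random evictions are modeled on marking. Pages are fixed objects, whereas eigenvectors rotate with each arrival, so the counting argument for marking does not apply. Property \ref{core} replaces it.

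\section{Notations and preliminaries}

Throughout, $1\le k<\ell<n_2$ and $s=\ell-k$. Arithmetic is exact. For a Hermitian matrix $X$, we write $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ for its eigenvalues, $X_+$ for its positive part, and $P(X)$ for the orthogonal projector onto its range. We put $\langle X,Y\rangle=\tr(XY)$. We often use the interlacing inequalities
\[
\lambda_i(X)\le\lambda_i(X+aa^*),\qquad \lambda_{i+1}(X+aa^*)\le\lambda_i(X).
\]

Let $\bar A^{(1)},\dots,\bar A^{(\rho)}$ be the frontal slices of $\cA$ after the discrete Fourier transform along modes $3,\dots,p$. Matrices are the case $\rho=1$.

\begin{definition}[t-product and t-SVD, \cite{km,msl}]
The t-product $*$, the transpose and the t-SVD act on each Fourier slice as the matrix product, the conjugate transpose and the SVD. Truncating every slice to rank $k$ gives $\cA_k$. The tensor spectral norm is $\|\cA\|=\max_i\|\bar A^{(i)}\|$.
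\end{definition}

A tensor is real exactly when its Fourier slices at opposite frequencies are conjugate. Our algorithms store one member of each conjugate pair and use real arithmetic on self-conjugate slices. Their outputs are thus real, and a total of $\ell\rho$ Fourier rows occupies $\ell n_2\rho$ real numbers.

Each horizontal slice of $\cA$ supplies one row $a^*$ to each $\bar A^{(i)}$. Put
\[
M_i=\bar A^{(i)*}\bar A^{(i)},\qquad S_i=\bar B^{(i)*}\bar B^{(i)},\qquad T_i=\sum_{j>k}\lambda_j(M_i).
\]
We describe algorithms through $S_i$, but only the factor $\bar B^{(i)}$ is stored. Let $\Pi_i$ and $\widehat\Pi_i$ project onto $k$ leading eigenvectors of $M_i$ and of the final $S_i$, respectively. The \emph{excess} of slice $i$ is $\xi_i=\langle M_i,\Pi_i-\widehat\Pi_i\rangle$. Parseval's identity gives
\begin{equation}\label{parseval}
\|\cA-\cA_k\|_F^2=\frac1\rho\sum_iT_i,\qquad
\|\cA-\cA*\cV_k*\cV_k^T\|_F^2=\frac1\rho\sum_i(T_i+\xi_i).
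\end{equation}
The \emph{ratio} is the second quantity divided by the first.

\begin{definition}[Residual flatness]
We set $\gamma=\big(\sum_i\sqrt{T_i}\big)^2/\big(\rho\sum_iT_i\big)\in[1/\rho,1]$, with $\gamma=1$ if all $T_i$ vanish.
\end{definition}

\section{The proposed algorithms}

\subsection{Algorithmic procedure}

Algorithm \ref{pool} limits only the total number of Fourier rows. When the pool overflows, it shrinks slices until a row is freed. In projection mode, $m_i$ is a running lower bound on $T_i$, and the slices that shrink are those holding many spare rows relative to $\sqrt{m_i}$. The output $\cB$ is obtained by padding the Fourier slices with zero rows, which are not stored.

\begin{algorithm}[ht]
\caption{Pooled t-FD}\label{pool}
\begin{algorithmic}[1]
\STATE $S_i\leftarrow0$ and $m_i\leftarrow0$ for $i=1,\dots,\rho$
\FOR{each horizontal slice, with Fourier rows $a_1^*,\dots,a_\rho^*$}
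\STATE $S_i\leftarrow S_i+a_ia_i^*$ for all $i$
\WHILE{$\sum_i\rank S_i>\ell\rho$}
\STATE $d_i\leftarrow$ least positive eigenvalue of $S_i$ ($\infty$ if $S_i=0$); $s_i\leftarrow(\rank S_i-k)_+$
\IF{covariance mode}
\STATE $\epsilon_i\leftarrow\min_jd_j$ for all $i$
\ELSE
\STATE $y\leftarrow\min_{j:s_j>0}\sqrt{m_j+s_jd_j}/s_j$
\STATE $\epsilon_i\leftarrow(s_i^2y^2-m_i)_+/s_i$ if $s_i>0$, and $\epsilon_i\leftarrow0$ otherwise
\ENDIF
\STATE $S_i\leftarrow S_i-\epsilon_iP(S_i)$ and $m_i\leftarrow m_i+s_i\epsilon_i$ for all $i$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

In both modes $0\le\epsilon_i\le d_i$, and $\epsilon_i=d_i$ for some $i$. So each $S_i$ stays positive semidefinite and the loop terminates. Conjugate slices receive equal $\epsilon_i$.

The randomized algorithm treats each Fourier slice separately and keeps a matrix $S$ of rank exactly $\ell$. In a \emph{step} it reads a row $a^*$, forms
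\[
C=S+aa^*=\sum_{i=1}^{\ell+1}\lambda_iv_iv_i^*,\qquad \lambda_i=\lambda_i(C),\qquad \delta=\lambda_{\ell+1},
\]
and rounds $C$ back to rank $\ell$ by changing eigenvalues only. The $v_i$ are orthonormal, with ties broken by a fixed rule. Define the \emph{deficit} at level $\theta$ by
\[
F_\theta(X)=\sum_{i=1}^{\ell}(\theta-\lambda_i(X))_+ .
\]
There are two rounding rules.

\smallskip\noindent
$\mathrm{Level}(C)$. Let $\tau\ge\lambda_\ell$ solve $F_\tau(C)=\delta$. Delete one index $i\le\ell+1$, chosen with probability $(1-\lambda_i/\tau)_+$. These probabilities sum to one. Replace each other $\lambda_j$ by $\max(\lambda_j,\tau)$.

\smallskip\noindent
$\mathrm{Spread}_\theta(C)$, defined when $F_\theta(C)\ge\theta$. For $i\le\ell$ put
\[
q=\frac\delta\theta,\qquad \pi_i=\frac{(\theta-\lambda_i)_+}{F_\theta(C)},\qquad \beta_i=\frac{\pi_i}{2-q-\pi_i}.
\]
With probability $1-q$, delete index $\ell+1$ and set $w=q$. With probability $q\pi_i$, delete index $i$, raise $\lambda_{\ell+1}$ to $\theta$ and set $w=1$; we then say that $v_i$ is \emph{evicted}. In either case multiply each undeleted $\lambda_j$, $j\le\ell$, by $1+w\beta_j$.

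\smallskip
Algorithm \ref{rand} schedules these rules. It stops as soon as it needs a row and none is left. The \emph{simple variant} executes line 2 and then applies $\mathrm{Level}$ at every step, with no shrinking.

\begin{algorithm}[ht]
\caption{Randomized t-FD, on one Fourier slice}\label{rand}
\begin{algorithmic}[1]
\STATE $\eta\leftarrow2^{-11}$, $L\leftarrow1+\lceil\eta^{-1}\ln(\ell/s)\rceil$
\STATE Starting from $S=0$, read rows and add $aa^*$ to $S$ until $\rank S=\ell$
\LOOP
\STATE \emph{New phase:} $\mu\leftarrow\lambda_\ell(S)$, $\theta\leftarrow2\mu$, $\kappa\leftarrow\mu/(2L)$
\REPEAT
\STATE \emph{New round:} $S\leftarrow S-\kappa P(S)$, $\theta\leftarrow\theta-\kappa$, $F_0\leftarrow F_\theta(S)$
\IF{$\eta F_0\ge3s\theta$}
\STATE \emph{Regular round:} take steps $S\leftarrow\mathrm{Spread}_\theta(S+aa^*)$ until $F_\theta(S)\le(1-\eta)F_0$
\ELSE
\STATE \emph{Closing round:} take steps $S\leftarrow\mathrm{Level}(S+aa^*)$ until $\lambda_\ell(S)\ge\theta$
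\ENDIF
\UNTIL{the round was a closing round}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Error bounds}

All statements hold for every order $p\ge3$ and every $\cA\in\mathbb R^{n_1\times\cdots\times n_p}$. The first is a direct adaptation of the FD argument to a block diagonal matrix, which we include to settle (\ref{old1}). The next two are the main results.

\begin{theorem}[Tensor covariance error]\label{t1}
Algorithm \ref{pool} in covariance mode satisfies, for all $k<\ell$ simultaneously,
\[
\|\cA^T*\cA-\cB^T*\cB\|\le\frac{\|\cA-\cA_k\|_F^2}{\ell-k}.
\]
\end{theorem}

\begin{theorem}[Deterministic projection error]\label{t2}
Algorithm \ref{pool} in projection mode satisfies
\[
\|\cA-\cA*\cV_k*\cV_k^T\|_F^2\le\Big(1+\frac{\gamma k}{\ell-k}\Big)\|\cA-\cA_k\|_F^2 .
\]
\end{theorem}

\begin{theorem}[Randomized projection error]\label{t3}
There is an absolute constant $K$ such that, for every fixed $\cA$, the sketch $\cB\in\mathbb R^{\ell\times n_2\times\cdots\times n_p}$ of Algorithm \ref{rand} satisfies
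\[
\E\|\cA-\cA*\cV_k*\cV_k^T\|_F^2\le K\sqrt{\ln\frac{e\ell}{\ell-k}}\;\|\cA-\cA_k\|_F^2 .
\]
For the simple variant, the factor on the right can be replaced by $1+2\sqrt{\ell/(\ell-k)}$.
\end{theorem}

\begin{remark}
Suppose the $T_i$ were known in advance and FD were run with $\ell_i$ rows on slice $i$, where $\sum_i\ell_i=\ell\rho$. The FD bound on the total excess would be $\sum_ikT_i/(\ell_i-k)$. Its minimum over real $\ell_i>k$ is $k(\sum_i\sqrt{T_i})^2/(\rho s)$. Theorem \ref{t2} attains exactly this value without knowing the $T_i$.
\end{remark}

\begin{remark}
Our proof gives $K=3\cdot10^4$, so the first bound of Theorem \ref{t3} is a statement about growth. The bound for the simple variant is below $\ell/(\ell-k)$ as soon as $\ell/(\ell-k)\ge6$. When $\ell\ge2k$, the gain over slicewise FD comes only from $\gamma$.
\end{remark}

\subsection{Comparison to deterministic sketches}

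\begin{definition}[Gram sketch]
A Gram sketch stores matrices $B_1,\dots,B_\rho$, initially empty, with at most $\ell\rho$ rows in total between arrivals. On each arrival it appends the new Fourier row to $B_i$, obtaining $B_i^+$, and sets $B_i\leftarrow Z_iB_i^+$. The matrices $Z_i$, including their shapes, are arbitrary deterministic functions of all Gram matrices $B_j^+B_j^{+*}$ seen so far, and are conjugate on conjugate slices. The output $\cV_k$ is any real tensor with $\cV_k^T*\cV_k=\mathcal I$ and $k$ lateral slices that is determined by these Gram matrices and the final $B_i$.
\end{definition}

Slicewise FD, incremental SVD and Algorithm \ref{pool} can all be implemented in this form. So can Algorithm \ref{rand}, apart from its random choices.

\begin{theorem}[Lower bounds]\label{t4}
Fix $k,\ell$ and $n_3,\dots,n_p$. Let $4\mid n_1$, $n_1\ge156\ell\rho$ and $n_2\ge3n_1$, and consider any Gram sketch.
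\begin{itemize}
\item[(a)] If it keeps at most $\ell$ rows in each slice, then on some input its ratio is at least $\frac{\ell+1}{\ell+1-k}-o(1)$, as $n_1\to\infty$.
\item[(b)] Let $\omega_1,\dots,\omega_\rho>0$ agree on conjugate slices. On some input with $\omega_i/2\le T_i\le\omega_i$ for all $i$, its ratio is at least $1+\gamma k/(13\ell)$.
\end{itemize}
\end{theorem}

\subsection{Complexity analysis}

Both algorithms hold at most $\ell n_2\rho$ real sketch entries between arrivals and $(\ell+1)n_2\rho$ during an update. A slice with $r$ rows is updated in place by diagonalizing its Gram matrix, using $O(r^2)$ workspace and $O(n_2r^2)$ time. Algorithm \ref{rand} therefore takes $O(n_1n_2\rho(\ell^2+\log\rho))$ time. Algorithm \ref{pool} takes $O(n_1\rho(n_2\ell r_{\max}+\ell\rho+n_2\log\rho))$ time, where $r_{\max}$ is the largest slice rank that occurs. These costs exceed that of t-FD, which amortizes its SVDs over a buffer of $2\ell$ horizontal slices.

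\section{Examples}

We report no numerical experiments, but two exact examples show the effect of pooling.

Suppose all frontal slices of $\cA$ are equal, so that only one Fourier slice is nonzero. If t-FD shrinks at all, then $c=\rho$ and $\gamma=1/\rho$. To certify the ratio $1+\varepsilon$, bound (\ref{old2}) needs $\ell\ge\rho(k+k/\varepsilon)$, and the slicewise bound needs $\ell\ge k+k/\varepsilon$. Theorem \ref{t2} needs $\ell\ge k+k/(\rho\varepsilon)$.

Now let every frontal slice be $I_{\ell+1}/\rho$. The nonzero Fourier slice is $I_{\ell+1}$. Any $\cB$ with $\ell$ horizontal slices then has covariance error at least $1=\rho\|\cA-\cA_k\|_F^2/(\ell+1-k)$. Hence for $\rho>2$, Theorem \ref{t1} is impossible unless rows can move between slices.

\section{Proofs}

\subsection{Some useful lemmas and properties}

In this subsection we fix a Fourier slice and drop its index. Put $Q=I-\Pi$, so that $T=\tr(QM)$. For a projector $P$, put $j(P)=\tr(QP)$. If $P$ has rank $r\ge k$, then $\tr(P\Pi)=r-j(P)\le k$, whence
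\begin{equation}\label{proj}
j(P)\ge r-k,\qquad \|P-\Pi\|_F^2=2j(P)-(r-k)\le2j(P).
\end{equation}
For the final sketch $S$ we have $\langle S,\Pi-\widehat\Pi\rangle\le0$, so
\begin{equation}\label{excess}
\xi\le\langle M-S,\Pi-\widehat\Pi\rangle .
\end{equation}

The first lemma is the usual FD argument \cite{gp}, with the rank allowed to vary.

\begin{lemma}\label{fd}
Suppose $M=S+\sum_r\epsilon_rP_r$, where $S\succeq0$, $\epsilon_r\ge0$ and the $P_r$ are projectors. Let $\Delta=\sum_r\epsilon_r$. Then $\|M-S\|\le\Delta$, $\xi\le k\Delta$ and $\sum_r\epsilon_r(\rank P_r-k)_+\le T$.
\end{lemma}

\begin{proof}
The first two claims follow from $0\preceq M-S\preceq\Delta I$ and (\ref{excess}). For the third, take the trace against $Q$ and use (\ref{proj}).
\end{proof}

\begin{lemma}\label{round}
Let $\lambda_\ell(C)>0$ and let $S'$ be the result of rounding $C$. Put $\vartheta=\tau$ for $\mathrm{Level}$ and $\vartheta=\theta$ for $\mathrm{Spread}_\theta$.
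\begin{itemize}
\item[(i)] For both rules, $\rank S'=\ell$, $\lambda_\ell(S')\ge\lambda_\ell(C)$, $\E S'=C$ and $\E\|S'-C\|_F^2\le2\delta\vartheta$.
\item[(ii)] For $\mathrm{Level}$, the nonzero eigenvalues of $S'$ are $\max(\lambda_i,\tau)$, $i\le\ell$.
\item[(iii)] For $\mathrm{Spread}_\theta$, we have $(S'-\theta I)_+=(C-\theta I)_+$ and $S'=C-D+G$ with $D,G\succeq0$. On every outcome,
\[
\max(\delta,\tr D)\le w\theta,\qquad \tr G\le2w\theta,\qquad \tfrac12w\lambda_\ell\le F_\theta(C)-F_\theta(S')\le2\theta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $\mathrm{Level}$, unbiasedness and (ii) are immediate from the definition.

For $\mathrm{Spread}_\theta$, the condition $F_\theta(C)\ge\theta$ gives $q<1$ and $\pi_i\le(1-\lambda_i/\theta)_+$. Eigenvalues that are at least $\theta$ do not change. For any other $i\le\ell$ we have $\pi_i/2\le\beta_i\le\pi_i/(1-\pi_i)$, and therefore
\begin{equation}\label{beta}
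\lambda_i(1+\beta_i)\le\frac{\lambda_i}{1-\pi_i}\le\theta,\qquad \tfrac12\lambda_\ell\pi_i\le\lambda_i\beta_i\le\theta\pi_i .
\end{equation}
The expected multiplier of $\lambda_i$ is
\[
(1-q)(1+q\beta_i)+q(1-\pi_i)(1+\beta_i)=1-q\pi_i+q\beta_i(2-q-\pi_i)=1 .
\]
The new eigenvalue of $v_{\ell+1}$ has mean $q\theta=\delta$. So this rule is unbiased too.

Let $D$ be the deleted eigenvalue term and $G$ the sum of the increases. By (\ref{beta}), no changed eigenvalue exceeds $\theta$, and the undeleted indices $i\le\ell$ gain at most $w\theta$ in total. An eviction adds at most $\theta$ to $\tr G$ and removes at most $\theta$ from the deficit. This proves the identity and the upper bounds in (iii). For the lower bound, an undeleted index $i$ lowers the deficit by at least $w\lambda_\ell\pi_i/2$, and an evicted one lowers it by $\theta-\lambda_i\ge\theta\pi_i$. Now sum over $i$.

Under either rule, each eigenvalue that can change takes a new value $\lambda_i'\in\{0\}\cup[\lambda_i,\vartheta]$, and $v_{\ell+1}$ is kept only with value $\vartheta\ge\lambda_\ell$. This gives the claims on the rank and on $\lambda_\ell$. By unbiasedness,
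\[
\operatorname{Var}\lambda_i'=\E[\lambda_i'(\lambda_i'-\lambda_i)]\le\vartheta\,\E(\lambda_i'-\lambda_i)_+=\vartheta\lambda_i\Pr(i\text{ is deleted}).
\]
The probability of deleting some $i\le\ell$ is $\delta/\vartheta$. So the variances sum to at most $\vartheta(\delta+\vartheta\cdot\delta/\vartheta)=2\delta\vartheta$.
\end{proof}

The following three properties concern Algorithm \ref{rand}. For a fixed input it has finitely many outcomes, so all stopping times below are bounded.

\begin{property}\label{sched}
A phase with parameter $\mu$ has at most $L$ rounds. Throughout the phase, $3\mu/2\le\theta\le2\mu$ and $\lambda_\ell(S)\ge\max(\mu/2,\theta/3)$, and every step has $\delta<\theta$. In a regular round, each step lowers the deficit by at most $3\theta$ and has $F_\theta(C)\ge F_0/2\ge\theta$. The next phase has parameter at least $3\mu/2$.
\end{property}

\begin{proof}
We argue by induction along the phase. Arrivals and roundings neither lower $\lambda_\ell$ nor raise the deficit. A shrink lowers $\theta$ and the $\ell$ nonzero eigenvalues by the same amount. Hence $\lambda_\ell(S)\ge\theta-\mu$, and the $g$-th round has $F_0\le(1-\eta)^{g-1}\ell\mu$. In the first $L$ rounds, $\theta\ge2\mu-L\kappa=3\mu/2$, which gives the bounds on $\lambda_\ell(S)$. If round $L$ is reached, it has $F_0\le s\mu$ and is a closing round.

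Before a step of a regular round the deficit exceeds $(1-\eta)F_0$. The arrival lowers it by at most $\theta$, by interlacing, and the rounding lowers it by at most $2\theta$. Since $3\theta\le\eta F_0$, it stays above $(1-2\eta)F_0\ge F_0/2\ge\theta$. In particular $\mathrm{Spread}_\theta$ is defined whenever it is called.

It follows that $F_\theta(S)>0$ at the start of every round and, by the stopping rules, before every step. Hence $\delta\le\lambda_\ell(S)<\theta$. The phase ends with $\lambda_\ell(S)\ge\theta\ge3\mu/2$.
\end{proof}

The next property is the central estimate. It shows that most directions evicted during a round are still missing when the round ends. The number of evictions is then controlled by the net movement of the range of $S$.

\begin{property}\label{core}
Condition on the history up to the start of a regular round. Number its steps $1,\dots,\sigma$, allowing the stream to end during the round. Let $S_0$ be the sketch after the opening shrink, let $S_t$ be the sketch after step $t$, and put $P_t=P(S_t)$. Then
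\[
\E\sum_{t\le\sigma}\delta_t\le3\theta\,\E\|P_0-P_\sigma\|_F^2 .
\]
\end{property}

\begin{proof}
Rescale so that $\theta=1$, and put $b=\eta F_0\ge3$. Let $J$ be the number of evictions. Step $t$ evicts with conditional probability $\delta_t$, so $\E J=\E\sum_t\delta_t$.

For $X\succeq0$ let $\Psi(X)=\sum_i\min(\lambda_i(X),1)$. This function is monotone in the semidefinite order, and $\Psi(X+Y)\le\Psi(X)+\tr Y$ for $Y\succeq0$. Also $\Psi(S_t)=\ell-F_1(S_t)$.

By Property \ref{sched}, the deficit falls by at most $b+3\le2b$ during the round. By Lemma \ref{round}(iii) and $\lambda_\ell\ge1/3$, step $t$ lowers it by at least $w_t/6$. Hence, on every outcome,
\begin{equation}\label{budget}
\Psi(S_\sigma)\le\Psi(S_0)+2b,\qquad J\le\sum_tw_t\le12b,\qquad \sum_t\tr D_t\le12b,\qquad \sum_t\tr G_t\le24b .
\end{equation}

\emph{Step 1: a fixed comparison matrix.} Let $t_1$ be the largest value that $\sigma$ takes with positive probability. Put
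\[
X=S_0+\sum_{u\le t_1}a_ua_u^*,\qquad Y_t=\sum_{t<u\le t_1}a_ua_u^* .
\]
Because the input is fixed, these matrices are not random. On an outcome with $\sigma=t_1$ we have $X\preceq S_\sigma+\sum_tD_t$. So (\ref{budget}) gives $\Psi(X)\le\Psi(S_0)+14b$.

Let $H$ project onto the eigenvectors of $X$ with eigenvalue above $1$, and let $H^\perp=I-H$. Then $\Psi(X)=\tr H+\tr(H^\perp X)$. On every outcome and for every $t\le\sigma$, we have $C_t+Y_t\preceq X+\sum_{u<t}G_u$ and $\Psi(C_t)\ge\Psi(S_0)$. Using $\min(z,1)=1-(1-z)_+=z-(z-1)_+$, we obtain
\begin{align}
\tr\big(H(I-C_t)_+\big)+\tr\big(H^\perp((C_t-I)_++Y_t)\big)
&=\tr H+\tr\big(H^\perp(C_t+Y_t)\big)-\Psi(C_t)\notag\\
&\le\Psi(X)+24b-\Psi(S_0)\le38b.\label{gap}
\end{align}

In Steps 2 and 3, condition further on the history before a step $t\le\sigma$ and on an eviction at that step. Denote this expectation by $\E'$ and the evicted vector by $v$. Let $P'$ project onto the eigenvectors $v_1,\dots,v_\ell$ of $C_t$. Since $F_1(C_t)\ge F_0/2$, the matrix $\E'vv^*=\sum_i\pi_iv_iv_i^*$ satisfies
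\begin{equation}\label{spread}
\E'vv^*\preceq\frac2{F_0}(I-C_t)_+,\qquad \E'vv^*\preceq\frac2{F_0}P'\preceq\frac2{F_0}I .
\end{equation}

\emph{Step 2: $v$ lies mostly in the initial range.} We have $P_0\preceq3S_0$ and $S_0\preceq C_t+\sum_{u<t}D_u$. Since $P_0$ and $P'$ both have rank $\ell$,
\[
\tr((I-P_0)P')=\tr((I-P')P_0)\le3\Big(\delta_t+\sum_{u<t}\tr D_u\Big)\le3\sum_{u\le t}w_u\le36b .
\]
By (\ref{spread}), $\E'\,v^*P_0v\ge1-72\eta$.

\emph{Step 3: $v$ lies mostly outside the final range.} Put $x=H^\perp v=v-Hv$. We have $S_tv=0$, so the matrix $S_t-(S_t-I)_+$, which lies between $0$ and $I$, also annihilates $v$. Together with $(S_t-I)_+=(C_t-I)_+$, this gives
\[
x^*S_tx\le v^*Hv+x^*(C_t-I)_+x .
\]
The later roundings are unbiased and $\sigma\le t_1$. By optional stopping, the conditional mean of $x^*S_\sigma x$, given the history through step $t$, is at most $x^*(S_t+Y_t)x$. Moreover $P_\sigma\preceq3S_\sigma$, so
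\[
v^*P_\sigma v\le2\|Hv\|^2+2\|P_\sigma x\|^2\le2v^*Hv+6x^*S_\sigma x .
\]
Combining these bounds and then applying (\ref{spread}) and (\ref{gap}) gives
\[
\E'\,v^*P_\sigma v\le\E'\Big[8v^*Hv+6v^*H^\perp\big((C_t-I)_++Y_t\big)H^\perp v\Big]\le8\cdot\frac2{F_0}\cdot38b=608\eta .
\]

\emph{Step 4: summation.} Let $R$ be the sum of $vv^*$ over all evictions in the round. Steps 2 and 3 give
\[
\E\langle R,P_0-P_\sigma\rangle\ge(1-680\eta)\,\E J\ge\tfrac23\,\E J .
\]
An eviction raises the squared Frobenius norm of the current partial sum $R'$ by $1+2v^*R'v$. By (\ref{budget}) and (\ref{spread}), $\E'\,v^*R'v\le(2/F_0)\tr R'\le24\eta$. Thus $\E\|R\|_F^2\le(1+48\eta)\E J$. The Cauchy--Schwarz inequality now yields
\[
\E J\le\tfrac94(1+48\eta)\,\E\|P_0-P_\sigma\|_F^2\le3\,\E\|P_0-P_\sigma\|_F^2 .\qedhere
\]
\end{proof}

We now consider the whole run, with final sketch $S$. Let $\kappa_rP^{(r)}$ be the matrix subtracted at the start of round $r$, and put $\Gamma=\sum_r\kappa_rP^{(r)}$. Let $N$ be the sum of the rounding errors $C-S'$ over all steps. Then $M=S+\Gamma+N$ and $\E N=0$. The projector $Q$ is not random, so
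\begin{equation}\label{account}
\E\Big[\tr(QS)+\sum_r\kappa_r\,j(P^{(r)})\Big]=T .
\end{equation}

\begin{property}\label{total}
Over the whole run, $\E\sum_t\delta_t\le24628\,LT$.
\end{property}

\begin{proof}
In every round $\theta\le2\mu=4L\kappa$. Consider a regular round. By (\ref{proj}), $\|P_0-P_\sigma\|_F^2\le4j(P_0)+4j(P_\sigma)$. Property \ref{core} therefore bounds its conditional expected contribution by
\[
48L\,\E[\kappa j(P_0)+\kappa j(P_\sigma)] .
\]
The first summand is the term of this round in (\ref{account}). If another round follows, it belongs to the same phase, and the second summand is its term. Otherwise the second summand is at most $\tr(QS)$, because $\kappa\le\mu/2\le\lambda_\ell(S)$.

In a closing round, every step but the last has $\tau<\theta$. By Lemma \ref{round}(ii), such a step lowers the deficit by at least $\delta_t$. The last step has $\delta_t<\theta$. Since $j(P_0)\ge s$, the contribution of the round is at most
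\[
F_0+\theta\le(3/\eta+1)s\theta\le24580\,L\kappa\,j(P_0).
\]
Each term of (\ref{account}) is thus charged with total coefficient at most $(24580+48)L$.
\end{proof}

\subsection{Error bounds of the proposed algorithms}

\begin{proof}[Proof of Theorem \ref{t1}]
In covariance mode the sketches do not depend on $k$, and all slices have the same total shrinkage $\Delta$. At every pass of the loop,
\begin{equation}\label{spare}
\sum_is_i\ge\sum_i\rank S_i-k\rho>\rho s .
\end{equation}
Summing the last claim of Lemma \ref{fd} over the slices gives $\rho s\Delta\le\sum_iT_i$. The covariance error is $\max_i\|M_i-S_i\|\le\Delta$, and (\ref{parseval}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Consider one pass of the loop. For $0\le z\le y$ put $u_i(z)=\max(\sqrt{m_i},s_iz)$ and $U(z)=\sum_iu_i(z)$. The pass changes $\sqrt{m_i}$ from $u_i(0)$ to $u_i(y)$. The derivative $u_i'(z)$ equals $s_i$ where $s_iz>\sqrt{m_i}$, and is zero almost everywhere else. Therefore $\epsilon_i=\int_0^y2z\,u_i'(z)\,dz$. By (\ref{spare}), $U(z)\ge\rho sz$. Hence
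\[
\sum_i\epsilon_i=\int_0^y2z\,U'(z)\,dz\le\frac1{\rho s}\int_0^y2U(z)U'(z)\,dz=\frac{U(y)^2-U(0)^2}{\rho s}.
\]
The right side telescopes over all passes. Let $\Delta_i$ be the total shrinkage of slice $i$. Lemma \ref{fd} gives $\xi_i\le k\Delta_i$, and also $m_i\le T_i$ for the final value of $m_i$. Thus
\[
\sum_i\xi_i\le k\sum_i\Delta_i\le\frac{k}{\rho s}\Big(\sum_i\sqrt{T_i}\Big)^2=\frac{\gamma k}{s}\sum_iT_i .
\]
Now apply (\ref{parseval}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By (\ref{parseval}) it suffices to bound $\E\xi$ in terms of $T$ for one slice. If the rank never reaches $\ell$, then $S=M$ and $\xi=0$. Otherwise put $\lambda=\lambda_\ell(S)>0$ for the final $S$. Since $\lambda\widehat\Pi\preceq S$, we have $j(\widehat\Pi)\le\tr(QS)/\lambda$. Then (\ref{proj}) and (\ref{excess}) give
\[
\xi\le\langle\Gamma,\Pi-\widehat\Pi\rangle+\|N\|_F\sqrt{2\tr(QS)/\lambda}.
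\]
By the Cauchy--Schwarz inequality and (\ref{account}),
\begin{equation}\label{split}
\E\xi\le\E\langle\Gamma,\Pi-\widehat\Pi\rangle+\sqrt{2T\;\E\big[\|N\|_F^2/\lambda\big]} .
\end{equation}

\emph{The shrinkage term.} For each round, (\ref{proj}) yields
\[
\langle P^{(r)},\Pi-\widehat\Pi\rangle\le k-\tr(P^{(r)}\widehat\Pi)\le\tfrac12\|P^{(r)}-\widehat\Pi\|_F^2\le2j(P^{(r)})+2j(\widehat\Pi).
\]
By Property \ref{sched}, a phase shrinks by at most $\mu/2$ in total, and $\mu$ grows by a factor of at least $3/2$ from phase to phase. So $\sum_r\kappa_r\le\frac32\mu_{\rm last}\le3\lambda$. With (\ref{account}) this gives
\[
\E\langle\Gamma,\Pi-\widehat\Pi\rangle\le\E\Big[2\sum_r\kappa_rj(P^{(r)})+6\tr(QS)\Big]\le6T .
\]

\emph{The rounding term.} We may assume that at least one step occurs, since otherwise $N=0$. Let $N_t$ be the sum of the first $t$ rounding errors and put $\nu_t=\max_{u\le t}\vartheta_u$. The sequence $\nu_t$ is nondecreasing, and $\nu_t$ is known before the random choice at step $t$. By Lemma \ref{round}(i), that step raises $\|N_t\|_F^2/\nu_t$ by at most $2\delta_t$ in conditional expectation. For the final value $\nu$ we get
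\begin{equation}\label{noise}
\E\big[\|N\|_F^2/\nu\big]\le2\,\E\sum_t\delta_t .
\end{equation}

We claim that $\nu\le4\lambda$. Property \ref{sched} gives $\lambda\ge\mu/2$ for the parameter $\mu$ of every phase. This covers all steps with $\vartheta\le2\mu$. A step with $\vartheta>2\mu$ uses $\mathrm{Level}$ and ends its phase. The next phase then has parameter $\vartheta$, so $\lambda\ge\vartheta/2$. This proves the claim.

Combining (\ref{split}), (\ref{noise}) and Property \ref{total}, we obtain
\[
T+\E\xi\le\big(7+4\sqrt{24628\,L}\big)T .
\]
Since $L\le2^{11}\ln(e\ell/s)$, the first assertion holds with $K=3\cdot10^4$.

\emph{The simple variant.} Here (\ref{account}), (\ref{split}) and (\ref{noise}) hold with $\Gamma=0$. By Lemma \ref{round}(ii), $\lambda_\ell$ is nondecreasing and equals $\tau$ after each step, so $\nu=\lambda$. By the same lemma, step $t$ raises the sum $\sum_{i\le\ell}\min(\lambda_i,\lambda)$ over the eigenvalues of the sketch by at least $\delta_t$. Hence $\sum_t\delta_t\le\ell\lambda$. By (\ref{proj}), $s\lambda\le\tr(QS)$, so $\E\sum_t\delta_t\le\ell T/s$. Now (\ref{split}) and (\ref{noise}) give $\E\xi\le2T\sqrt{\ell/s}$.
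\end{proof}

\subsection{Lower bounds for the compared sketches}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $n=n_1$, and take $\omega_i=1$ in part (a). First run the sketch on the reference input whose $t$-th row in Fourier slice $i$ is $\sqrt{\omega_i/n}\,e_t$, where $e_t$ is a standard basis row. We construct a second input that the sketch cannot tell apart from this one. The construction is real on self-conjugate slices and conjugate on conjugate pairs, so it defines a real tensor.

Fix a slice. Let $W_t$ be the stored row space after arrival $t$, and put $W_t^+=W_{t-1}\oplus\operatorname{span}(e_t)\supseteq W_t$. Pass from $W_t^+$ to $W_t$ by removing orthonormal vectors one at a time. The \emph{height} of a removed vector is the dimension left after its removal. All removed vectors, together with an orthonormal basis of $W_n$, form an orthonormal basis of $W=\operatorname{span}(e_1,\dots,e_n)$.

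Choose a subspace $\mathsf H$ of dimension $h$, with $k\le h\le3\ell\rho$, orthogonal to $W$ and to the output subspace of this slice. Select any set of removed vectors of height less than $h$, and let $f$ be their number. Define a linear map $\phi$ on $W$ as follows. It is the identity on $W_n$, and the removed vectors are treated in reverse order of removal.
\begin{itemize}
\item A selected vector goes to a unit vector of $\mathsf H$ orthogonal to the image of the space left after its removal. Such a vector exists because that space has dimension less than $h$.
\item Any other removed vector goes to a unit vector orthogonal to $\mathsf H$ and to all images chosen so far. There is room because $n_2\ge3n$.
\end{itemize}
By backward induction, $\phi$ is an isometry on every $W_t^+$.

Now feed the rows $\sqrt{\omega_i/n}\,\phi(e_t)$, using in each slice its own map. By forward induction, the sketch sees the same Gram matrices as before and stores the images under $\phi$ of its former rows. Since $\phi$ fixes $W_n$, its final rows and its output are unchanged.

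The covariance of the new rows can be computed in any orthonormal basis of $W$. The basis above gives
\[
M_i=\frac{\omega_i}{n}(X+P),
\]
where $X\succeq0$ is supported on $\mathsf H$ and has trace $f$, and $P$ is a projector of rank $n-f$ orthogonal to $\mathsf H$. Consequently
\begin{equation}\label{hard}
\langle M_i,\widehat\Pi_i\rangle\le\frac{k\omega_i}{n},\qquad
\langle M_i,\Pi_i\rangle\ge\frac{kf\omega_i}{hn},\qquad
\frac{n-f-k}{n}\,\omega_i\le T_i\le\omega_i ,
\end{equation}
where $\widehat\Pi_i$ now denotes the output projector.

(a) All heights are at most $\ell$. Take $h=\ell+1$ and select every removed vector, so that $f\ge n-\ell$. Each $M_i$ has trace one. By (\ref{hard}), the ratio is at least
\[
\frac{1-k/n}{1-\frac{k}{\ell+1}(1-\ell/n)}\;\longrightarrow\;\frac{\ell+1}{\ell+1-k}.
\]

(b) In slice $i$, let $\bar r_i$ be the average of $\dim W_{t-1}$ over $t$, and take $h_i=\lfloor2\bar r_i\rfloor+k$. Since $\sum_i\bar r_i\le\ell\rho$, we have $\sum_ih_i\le3\ell\rho$. By Markov's inequality, $\dim W_{t-1}<h_i$ for at least $n/2$ arrivals. Between any two arrivals with the same value $r$ of $\dim W_{t-1}$, a vector of height $r$ is removed. So at least $n/2-h_i\ge n/4$ removed vectors have height less than $h_i$. Select exactly $n/4$ of them.

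Then (\ref{hard}) gives $\omega_i/2\le T_i\le\omega_i$. By the Cauchy--Schwarz inequality and $n\ge156\ell\rho$,
\[
\sum_i\xi_i\ge\sum_i\frac{k\omega_i}{4h_i}-\frac kn\sum_i\omega_i
\ge k\Big(\frac1{12\ell\rho}-\frac1n\Big)\Big(\sum_i\sqrt{\omega_i}\Big)^2
\ge\frac{k}{13\ell\rho}\Big(\sum_i\sqrt{T_i}\Big)^2 .
\]
Dividing by $\sum_iT_i$ proves the claim.
\end{proof}

\section{Conclusion}

The FD ratio $\ell/(\ell-k)$ is not the limit for streaming low-tubal-rank approximation with a given sketch storage. Unbiased random eviction reduces it to $O(\sqrt{\ln(e\ell/(\ell-k))})$ in expectation, and sharing rows among Fourier slices reduces it deterministically to $1+\gamma k/(\ell-k)$. We do not know whether a constant expected ratio is possible at $\ell=k+1$, or whether these guarantees can be reached in the running time of t-FD.

\end{document}
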